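# Coerciveness, the Palais–Smale condition and Ekeland's principle on incomplete normed spaces

Claude

*Autonomous unpublished manuscript*

Kristály and Varga characterized coerciveness by a weak Palais–Smale condition for two classes of nonsmooth mappings bounded below on a Banach space. We show that their theorems fail on every incomplete normed space. For Fréchet differentiable functionals bounded below, however, both the characterization and Ekeland's variational principle hold on a suitable dense hyperplane of every non-Asplund Banach space (after a renorming, in the nonseparable case). A separable Banach space has a proper dense subspace with these properties if and only if its dual is nonseparable. In $\ell^1$ we also construct a Borel example, with a factor 3 in Ekeland's inequality. Any incomplete example must be barrelled and cannot carry a coercive $C^1$ functional.

**Key words:** coerciveness, Palais–Smale condition, variational principle, completeness, bump function, Asplund space

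**AMS Subject Classification:** 58E30, 49J52, 46B20, 46G05

## 1 Introduction

On a Banach space, a functional which is bounded below and satisfies a Palais–Smale condition is coercive; see [2], [5] for differentiable functionals and [4], [12] for nonsmooth ones. Kristály and Varga [10] turned this implication into an equivalence, both for sums of a locally Lipschitz and a convex functional and for locally Lipschitz set-valued mappings. Completeness enters their proofs through Ekeland's principle [7].

We ask how far completeness can be dropped. Weston [16] and Sullivan [14] proved that Ekeland's principle characterizes complete metric spaces, and Lipschitz test functions suffice for this, see [3]. Suzuki [15] gave a counterexample to a form of the coerciveness theorem on a particular incomplete normed space. Our main result is that the Weston–Sullivan theorem fails for Fréchet differentiable test functions. To our knowledge, no incomplete normed space was known on which Ekeland's principle, or the coerciveness theorem, holds for all such functions bounded below.

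In Section 2 we observe that the single-valued and the set-valued theorems of [10] each characterize completeness. Section 3 gives two restrictions on an incomplete space on which the theorem holds for $C^k$ functionals: it is barrelled, and it has no $C^k$ bump. On such a space, as on $\ell^1$ itself, no $C^k$ functional is coercive. The theorem then says that every $C^k$ functional bounded below has a Palais–Smale sequence tending to infinity.

In Section 4 we construct examples as dense hyperplanes of non-Asplund spaces. We determine which separable spaces contain an example, and the exact order of smoothness needed in $\ell^p$ and $L^p$. That construction uses transfinite induction. Section 5 gives a Borel example in $\ell^1$ by a different method, with a factor 3 in Ekeland's inequality.

In what follows $X\neq\{0\}$ is a real normed space and $Z$ is its completion.

## 2 Nonsmooth case

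We begin with the notions used in [4] and [10]. A functional $f$ is *coercive* if $f(u)\to\infty$ as $\|u\|\to\infty$. A mapping $F$ from $X$ to the nonempty compact subsets of $\mathbb R$ is coercive, or bounded below, if $\min F$ is.

**Definition 2.1** *We call $\{u_n\}\subset X$ a Palais–Smale sequence in each of the following situations, where $\varepsilon_n\to0^+$.*

(a) *$f$ is lower semicontinuous, $\{f(u_n)\}$ is bounded, and the strong slopes satisfy*
$$\limsup_{v\to u_n}\frac{(f(u_n)-f(v))^+}{\|u_n-v\|}\le\varepsilon_n .$$

(b) *$I=\phi+\psi$, with $\phi$ locally Lipschitz and $\psi$ proper, convex and lower semicontinuous, $\{I(u_n)\}$ is bounded, and*
$$\phi^0(u_n;v-u_n)+\psi(v)-\psi(u_n)\ge-\varepsilon_n\|v-u_n\|,\quad\forall\, v\in X,$$
*where $\phi^0$ is the Clarke derivative.*

(c) *$F$ is locally Lipschitz with nonempty compact values in $\mathbb R$, and for a bounded sequence $y_n\in F(u_n)$*
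$$DF(u_n,y_n)(h)+\varepsilon_n\|h\|\subset\mathbb R_+,\quad\forall\, h\in X,$$
*where $DF(u,y)(h)=\operatorname{Limsup}_{\tau\to0^+}(F(u+\tau h)-y)/\tau$.*

*In each case, condition (w-PS) means that every Palais–Smale sequence has a bounded subsequence.*

Coerciveness implies (w-PS) on any normed space, so only the converse is in question. The next example adapts the test function of [14] and [16], the distance to a missing point.

**Proposition 2.1** *If $X$ is incomplete, there is a convex, Lipschitz, noncoercive $f:X\to[0,\infty)$ such that for every $u\in X$ some unit vector $h\in X$ satisfies*
$$f(u+\tau h)\le f(u)-\tau/2\quad\text{for all small }\tau>0. \tag{2.1}$$

**Proof.** Take $a\in Z\setminus X$, and $e\in X$, $\ell\in Z^*$ with $\ell(e)=1$. Put $\pi z=z-\ell(z)e$ and $f(z)=\|\pi(z-a)\|$. Then $f$ is constant on $\mathbb Re$. For $u\in X$ the vector $w=\pi(u-a)$ is nonzero, since $a\notin X$. We have $f(u-\tau w/\|w\|)=f(u)-\tau$ for $0<\tau\le\|w\|$. Any unit vector $h\in X$ close enough to $-w/\|w\|$ therefore satisfies (2.1). $\square$

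**Theorem 2.1** *Fix one of the three classes in Definition 2.1. Then $X$ is complete if and only if every member of this class which is bounded below and satisfies (w-PS) is coercive.*

**Proof.** For complete $X$ see [4, Corollary 1] and [10, Corollary 2.1, Theorem 3.1]. For incomplete $X$ take $f$ from Proposition 2.1. By (2.1), none of $f$, $I=0+f$ and $F(u)=\{f(u)\}$ has a Palais–Smale sequence. Thus they satisfy (w-PS) without being coercive. $\square$

**Remark 2.1** A separable $Z$ has an equivalent Gâteaux smooth norm [6, Chapter II], and with this norm the functional $f$ is Gâteaux differentiable on $X$. So Fréchet differentiability cannot be replaced below by Gâteaux differentiability, even for Lipschitz functionals.

## 3 Smooth case: necessary conditions

Let $\mathcal S$ denote either the class of everywhere Fréchet differentiable functions or one of the classes $C^k$, $1\le k\le\infty$. For such functions the strong slope is $\|f'(u)\|$. An *$\mathcal S$-bump* is a nonzero function of class $\mathcal S$ with bounded support.

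**Definition 3.1** *The space $X$ has property (C) for $\mathcal S$ if every $f:X\to\mathbb R$ of class $\mathcal S$ which is bounded below and satisfies (w-PS) is coercive.*

This property is unchanged by an equivalent renorming.

**Definition 3.2** *Let $K\ge1$. A function $f:X\to\mathbb R$ has property $(E_K)$ if for all $u\in X$ and $t>0$ there is $v\in X$ such that $f(v)+t\|v-u\|\le f(u)$ and*
$$f(x)\ge f(v)-Kt\|x-v\|,\quad\forall\,x\in X. \tag{3.1}$$

Ekeland's principle [7], [8] states that on a Banach space every lower semicontinuous function bounded below has $(E_1)$. The value $+\infty$ is allowed there, provided $f(u)<\infty$.

**Proposition 3.1** *Let $f:X\to\mathbb R$ be Fréchet differentiable and bounded below.*

(i) *If $f$ has $(E_K)$ and satisfies (w-PS), then $f$ is coercive.*

(ii) *Let $Q$ be dense in $X$. Suppose that for all $q\in Q$ and $t,\eta>0$ some $v\in X$ satisfies (3.1) and $f(v)+t\|v-q\|<f(q)+\eta$. Then $f$ has $(E_K)$.*

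**Proof.** (i) We argue as in [10]. If $f$ is not coercive, there are $c>\inf f$ and $u_n$ with $\|u_n\|\ge2n$ and $f(u_n)\le c$. With $t_n=(c-\inf f)/n$, property $(E_K)$ gives $v_n$ such that $f(v_n)\le c$, $\|v_n-u_n\|\le n$ and $\|f'(v_n)\|\le Kt_n$. This contradicts (w-PS).

(ii) If $f(x)\ge f(u)-t\|x-u\|$ for all $x$, take $v=u$. Otherwise $\eta=f(u)-f(q)-t\|q-u\|$ is positive for some $q\in Q$, and the corresponding $v$ works. $\square$

Recall that $X$ is *barrelled* if every pointwise bounded sequence in $X^*$ is norm bounded.

**Proposition 3.2** *If $X$ is not barrelled, there is a bounded $f\in C^\infty(X)$ with $\|f'(x)\|\ge1/4$ for all $x\in X$.*

**Proof.** Take a pointwise bounded sequence in $X^*$ whose norms tend to infinity, and divide each term by the square root of its norm. We get $\ell_n\to0$ pointwise with $\|\ell_n\|\to\infty$. The norms also tend to infinity on every closed subspace of finite codimension. Passing inductively to a subsequence, we find unit vectors $h_n$ such that
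$$\ell_j(h_n)=0\ \ (j<n),\qquad|\ell_j(h_n)|\le1\ \ (j>n),$$
$$\lambda_n:=\ell_n(h_n)\ge2^{n+4}(n+\lambda_1+\dots+\lambda_{n-1}).$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $[-\frac12,\frac12]$, $\chi=1$ outside $(-1,1)$ and $|\chi'|\le4$. Define the bounded function
$$f(x)=\sum_{n\ge1}\frac{\sin\ell_n(x)}{\lambda_n}\prod_{j<n}\chi(\ell_j(x)).$$
Every point has a neighbourhood on which some $|\ell_j|$ is less than $1/2$. Hence the sum is locally finite and $f\in C^\infty(X)$.

Given $x$, let $n$ be the first index with $|\ell_n(x)|<1$, and differentiate in the direction $h_n$. The terms before the $n$-th contribute $0$. The $n$-th contributes $\cos\ell_n(x)>1/2$. The $m$-th, for $m>n$, contributes at most $4(\lambda_n+m)/\lambda_m\le2^{-m-2}$ in absolute value. Thus $f'(x)h_n>1/4$. $\square$

The next proof starts from the standard construction of a homogeneous function from a bump, see [6, Chapter II].

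**Proposition 3.3** *If $X$ is incomplete and has a $C^k$-bump, there is a noncoercive $f\in C^k(X)$ with $f\ge0$ and $\inf_X\|f'\|>0$.*

**Proof.** It suffices to obtain $f\ge0$ with $\inf\|f'\|>0$. Indeed, a closed hyperplane of $X$ satisfies the same hypotheses, and composing a function on it with a projection gives a noncoercive example.

After a composition with a real function, a translation and a dilation, we have a $C^k$ function $b:X\to[0,1]$ and $R>3$ such that $b(x)=1$ for $\|x\|\le2$ and $b(x)=0$ for $\|x\|\ge R-1$. For a unit vector $e$ put
$$b_e(x)=\int_0^1b(x+\tau e)\,d\tau,\qquad\mu_e(x)=\int_0^\infty\big(1-b_e(x/r)\big)\,dr.$$
Then $|b_e'(x)e|\le1$. The second integrand equals $1$ for $r\le\|x\|/R$ and $0$ for $r\ge\|x\|$. So $\mu_e$ is positively homogeneous and of class $C^k$ off the origin, and for $x\ne0$
$$\|x\|/R\le\mu_e(x)=\mu_e'(x)x\le\|x\|,\qquad|\mu_e'(x)e|\le\log R\le R. \tag{3.2}$$

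Fix $a\in Z\setminus X$. Put $r_0=\infty$ and $r_n=(100R^3)^{-n}$ for $n\ge1$. For $n\ge0$ choose $x_n\in X$ with $\|x_n-a\|\le r_{n+2}$, and unit vectors $e_n\in X$ with $x_n-x_{n-1}\in\mathbb Re_n$ when $n\ge1$. Choose smooth functions $\theta_n$ with $\theta_n(0)=0$, $0\le\theta_n'\le1$ and
$$\theta_n'=1\ \text{ on }\Big[\frac{r_{n+1}}{2R},\,2r_n\Big),\qquad\theta_n'=0\ \text{ outside }\Big(\frac{r_{n+1}}{4R},\,4r_n\Big).$$
Define
$$f(x)=\sum_{n\ge0}\theta_n\big(\mu_{e_n}(x-x_n)\big).$$
The $n$-th term vanishes near $x_n$ and takes values in $[0,4r_n]$. Near any $x\in X$ all but finitely many terms are constant, because $x\neq a$. Hence $f\in C^k(X)$ and $f\ge0$.

Fix $x$ and put $c_n=\theta_n'(\mu_{e_n}(x-x_n))$. By (3.2), $c_n=1$ for the index $n$ with $r_{n+1}\le\|x-a\|<r_n$. Moreover, $c_n>0$ implies
$$\|x-x_n\|>\frac{r_{n+1}}{4R},\qquad\frac{r_{n+1}}{8R}<\|x-a\|<5Rr_n .$$
Thus, if $m$ is the first index with $c_m>0$, then $c_n=0$ for $n\ge m+2$. Put $h=x-x_m$ and $\delta=\|x_{m+1}-x_m\|$, so that $\delta\le2r_{m+2}\le\|h\|/(4R^2)$. By (3.2),
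$$\mu_{e_m}'(x-x_m)h\ge\frac{\|h\|}R,\qquad\mu_{e_{m+1}}'(x-x_{m+1})h\ge\frac{\|h\|-\delta}R-R\delta\ge\frac{\|h\|}{2R}.$$
Since $c_m+c_{m+1}\ge1$, we get $\|f'(x)\|\ge1/(2R)$. $\square$

A coercive $C^k$ functional, composed with a suitable real function, is a $C^k$-bump. Propositions 3.2 and 3.3 therefore give the following result.

**Theorem 3.1** *Let $1\le k\le\infty$, and let $X$ be an incomplete normed space with property (C) for $C^k$. Then $X$ is barrelled, has no $C^k$-bump, and carries no coercive $C^k$ functional.*

## 4 Smooth case: dense hyperplanes

We use two classical facts.

**(F1)** A separable Banach space has a $C^1$-bump if its dual is separable, and no Fréchet differentiable bump otherwise; see [11] and [6, Chapter II].

**(F2)** For $1\le p<\infty$, the spaces $\ell^p$ and $L^p(0,1)$ have a $C^k$-bump if and only if $p$ is an even integer or $k<p$; see [1] and [6, Chapter V].

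The following minimum principle is well known, cf. [1].

**Lemma 4.1** *Let $Y$ be a Banach space without $\mathcal S$-bump, $Y_0\subset Y$ a closed subspace of finite codimension, and $g:Y_0\to\mathbb R$ of class $\mathcal S$. Then $\inf\{g(y):y\in Y_0,\ \|y\|=r\}\le g(0)$ for every $r>0$.*

**Proof.** Otherwise choose $c$ strictly between $g(0)$ and the infimum, and a smooth $\theta$ with $\theta(g(0))=1$ and $\theta=0$ on $[c,\infty)$. The function equal to $\theta\circ g$ on the ball of radius $r$ and to $0$ elsewhere is an $\mathcal S$-bump on $Y_0$. Its product with a smooth bump on a finite-dimensional complement is an $\mathcal S$-bump on $Y$. $\square$

Call a subset of $\ell^\infty$ *free* if it is compact, linearly independent and of cardinality $\mathfrak c=2^{\aleph_0}$. We produce free sets by a Cantor scheme in the manner of Mycielski [13].

**Lemma 4.2** *Let $M$ be a complete metric space, $g:M\to\ell^\infty$ continuous, and $A_0,A_1,\dots$ nonempty subsets of $M$. Suppose that for every $n$ and every finite-dimensional subspace $E\subset\ell^\infty$, the set $A_n$ lies in the closure of $\{b\in A_{n+1}:g(b)\notin E\}$. Then $g(M)$ contains a free set.*

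**Proof.** For binary words $\sigma$ of length $n$ we construct closed balls $B_\sigma$ of radius at most $2^{-n}$, centred in $A_n$, with $B_{\sigma0}\cup B_{\sigma1}\subset B_\sigma$. For $n\ge1$ we require that any choice of one point from each of these $2^n$ balls is mapped by $g$ to a linearly independent family.

Given the balls of level $n$, the hypothesis lets us choose the $2^{n+1}$ new centres successively, each in the appropriate open ball and with image outside the span of the preceding images. Linear independence of a finite family is an open condition, so small radii complete the step.

The balls define a continuous map $\{0,1\}^{\mathbb N}\to M$. Its composition with $g$ is injective and has a free range. $\square$

We now construct the hyperplane. Let $(Z,\|\cdot\|_0)$ be a Banach space satisfying:

**(A)** *$Z$ has a separable closed subspace $Y$ of infinite codimension which has no $\mathcal S$-bump.*

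Choose a separable closed subspace $Y_1\supset Y$ with $\dim Y_1/Y=\infty$, taking $Y_1=Z$ if $Z$ is separable. By the Hahn–Banach theorem there is a linear map $T:Z\to\ell^\infty$ of norm one which is isometric on $Y_1$. We equip $Z$ with the norm
$$\|z\|=\max\Big\{\|Tz\|_\infty,\ \inf_{y\in Y_1}\|z-y\|_0\Big\}.$$
Since $\|z\|_0\le2\|z-y\|_0+\|Tz\|_\infty$ for $y\in Y_1$, we have $\|z\|\le\|z\|_0\le3\|z\|$. For separable $Z$ the two norms coincide.

For every finite-dimensional $E\subset\ell^\infty$ and every $\kappa>1$ there is a closed subspace $Y_0$ of finite codimension in $Y$ such that
$$\|w\|\le\kappa\|w-y\|\quad\text{whenever }Tw\in E,\ y\in Y_0. \tag{4.1}$$
Indeed, by compactness there is $m$ with $\|\xi\|_\infty\le\kappa\max_{i\le m}|\xi_i|$ on $E$, and we take $Y_0=\{y\in Y:(Ty)_i=0\text{ for }i\le m\}$.

The next step imitates the construction of a Bernstein set. There are $\mathfrak c$ compact subsets of $\ell^\infty$, so we can list the free sets as $\{C_\alpha:\alpha<\mathfrak c\}$. Fix a linearly independent sequence $y_n\to0$ in $Y$. Choose recursively $\xi_\alpha\in C_\alpha$ outside the span of the $Ty_n$ and of the $\xi_\beta$, $\beta<\alpha$. This is possible because that span has dimension less than $\mathfrak c$. Let $L$ be a linear functional on $\ell^\infty$ with $L(Ty_n)=1$ and $L(\xi_\alpha)=0$ for all $n$ and $\alpha$. Put
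$$X=\ker(L\circ T).$$
Since $L\circ T$ is discontinuous, $X$ is a dense hyperplane of $Z$. By construction,
$$X\text{ meets every set }B\subset Z\text{ such that }T(B)\text{ contains a free set.} \tag{4.2}$$

In the next two lemmas $f:X\to\mathbb R$ is of class $\mathcal S$ and bounded below. We put
$$\bar f(z)=\sup_{\delta>0}\,\inf\{f(x):x\in X,\ \|x-z\|<\delta\},\qquad z\in Z.$$
This is a lower semicontinuous extension of $f$ with values in $[\inf f,+\infty]$. It is continuous at the points of $X$.

**Lemma 4.3** *Arbitrarily close to any $x\in X$ there are points $z\in Z$ such that $\bar f$ is finite and of class $\mathcal S$ on $z+Y$.*

**Proof.** We first find a Borel set $G$ with $X\subset G\subset Z$ such that $\bar f$ is finite and of class $\mathcal S$ on every closed affine subspace contained in $G$.

For the Fréchet differentiable class, let $G$ be the set of points where $\bar f$ is finite and Fréchet differentiable. The inequalities expressing differentiability of $f$ pass to $\bar f$, so $X\subset G$. To see that $G$ is Borel (cf. [17]), let $G_{n,m}$ consist of the points $z$ with $\bar f(z)<\infty$ for which some $\xi\in Z^*$ with $\|\xi\|\le m$ satisfies
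$$|\bar f(p)-\bar f(z)-\xi(p-z)|\le\|p-z\|/n\quad\text{for }\|p-z\|<1/m.$$
If $z_j\in G_{n,m}$ and $z_j\to z$, then $\bar f(z_j)\to\bar f(z)<\infty$, and a weak$^*$ cluster point of the corresponding functionals shows that $z\in G_{n,m}$. So these sets are closed, and $G=\bigcap_n\bigcup_mG_{n,m}$.

For $\mathcal S=C^k$, regard the derivatives of $f$ as bounded multilinear forms on $Z$. Let $G$ be the set of $z$ at which $J_j(z)=\lim_{X\ni u\to z}f^{(j)}(u)$ exists for every integer $0\le j\le k$. This is a $G_\delta$ set containing $X$. On $G$ the maps $J_j$ are continuous and $J_0=\bar f$. For $z\in G$, $j<k$ and $\varepsilon>0$, the mean value inequality gives
$$\|f^{(j)}(u')-f^{(j)}(u)-J_{j+1}(z)(u'-u)\|\le\varepsilon\|u'-u\|$$
for all $u,u'\in X$ near $z$. Letting $u\to z$ and $u'\to z'\in G$, we see that $J_{j+1}$ is the derivative of $J_j$ relative to $G$. So $G$ has the required property.

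Now let $B=(x+Y_1)\setminus G$, which is disjoint from $X$. We claim that the span of $T(B)$ has at most countable dimension. As a Borel subset of a Polish space, $B$ is the image of a Polish space $P$ under a continuous map $\gamma$, see [9, Theorem 13.7]. Put $g=T\circ\gamma$. Let $U$ be the union of the open subsets of $P$ whose images under $g$ span a space of at most countable dimension. By the Lindelöf property, $U$ is itself such a set.

Suppose that $M=P\setminus U$ is nonempty. By the definition of $U$, no nonempty relatively open subset of $M$ is mapped by $g$ into a finite-dimensional space. Lemma 4.2 with $A_n=M$ then gives a free set in $T(B)$, contrary to (4.2). This proves the claim.

Since $T$ is injective on $Y_1$, the space $V=\operatorname{span}(B-x)$ also has at most countable dimension. The infinite-dimensional Banach space $Y_1/Y$ has uncountable dimension, so $V+Y\ne Y_1$. Take an arbitrarily small $e\in Y_1\setminus(V+Y)$. Then $x+e+Y\subset G$. $\square$

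For $t>0$ consider the closed set of Ekeland points
$$P_t=\{a\in Z:\ \bar f(a)\le\bar f(z)+t\|z-a\|,\ \forall\,z\in Z\}.$$
These sets increase with $t$, and $\bar f$ is finite on them. The next lemma shows that they are too large to avoid $X$.

**Lemma 4.4** *If $0<s<t$, then $P_s$ lies in the closure of $P_t\cap X$.*

**Proof.** Let $a\in P_s$. We first prove that for every finite-dimensional $E\subset\ell^\infty$
$$a\in\overline{\{b\in P_t:\ Tb\notin E\}}. \tag{4.3}$$
We may assume $Ta\in E$. Fix $\kappa\in(1,t/s)$, take $Y_0$ as in (4.1), and let $r,\delta>0$.

There is $x\in X$ with $\|x-a\|<\delta$ and $f(x)<\bar f(a)+\delta$. By Lemma 4.3 and the continuity of $\bar f$ at $x$, there is $z$ with $\|z-a\|<\delta$ and $\bar f(z)<\bar f(a)+\delta$ such that $\bar f$ is of class $\mathcal S$ on $z+Y$. Lemma 4.1 gives $y\in Y_0$ with $\|y\|=r$ and $\bar f(z+y)<\bar f(a)+\delta$. By Ekeland's principle in $Z$, some $b\in P_t$ satisfies
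$$\bar f(b)+t\|b-z-y\|<\bar f(a)+\delta.$$
Put $w=b-a$. Since $\bar f(b)\ge\bar f(a)-s\|w\|$, we obtain
$$t\|w-y\|\le s\|w\|+(1+t)\delta. \tag{4.4}$$
In particular $(t-s)\|w\|\le tr+(1+t)\delta$, so $b$ is close to $a$ when $r$ and $\delta$ are small.

If $Tb\in E$, then $Tw\in E$, and (4.1) and (4.4) give
$$r\le\|w\|+\|w-y\|\le(1+\kappa)\|w-y\|\le\frac{(1+\kappa)(1+t)}{t-\kappa s}\,\delta.$$
This is false when $\delta$ is small compared with $r$. Thus (4.3) holds.

Now fix $\rho>0$ and numbers $s=s_0<s_1<\dots<t$. Put
$$M=\{b\in P_t:\|b-a\|\le\rho\},\qquad A_n=\{b\in P_{s_n}:\|b-a\|<\rho\}.$$
By (4.3), applied to the pairs $s_n<s_{n+1}$, the hypothesis of Lemma 4.2 holds with $g=T$. Hence $M$ meets $X$ by (4.2). $\square$

**Theorem 4.1** *Let $Z$ be a Banach space satisfying (A). Then $Z$ has an equivalent norm and a dense hyperplane $X$ such that every $f:X\to\mathbb R$ of class $\mathcal S$ which is bounded below has $(E_1)$. In particular, $X$ has property (C) for $\mathcal S$. If $Z$ is separable, the given norm can be kept.*

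**Proof.** Let $q\in X$ and $t,\eta>0$. Choose $s\in(0,t)$ with $(t-s)(f(q)-\inf f)/s<\eta$. Ekeland's principle in $Z$ gives $a\in P_s$ with $\bar f(a)+s\|a-q\|\le f(q)$. By the choice of $s$,
$$\bar f(a)+t\|a-q\|<f(q)+\eta.$$
Every $v\in P_t\cap X$ satisfies (3.1) with $K=1$, and also
$$f(v)+t\|v-q\|\le\bar f(a)+t\|a-q\|+2t\|v-a\|.$$
By Lemma 4.4 we can choose $v$ so that the right side is less than $f(q)+\eta$. Proposition 3.1 completes the proof. $\square$

Recall that $Z$ is *non-Asplund* if it has a separable closed subspace with nonseparable dual.

**Lemma 4.5** *A non-Asplund space satisfies (A) for the Fréchet differentiable class.*

**Proof.** Let $W\subset Z$ be separable and closed, with $W^*$ nonseparable. For some $\varepsilon>0$ the unit ball of $W^*$ contains an uncountable $\varepsilon$-separated set $D$. This ball is weak$^*$ compact and metrizable. After deleting countably many points, we may assume that $D$ has no weak$^*$ isolated points. Let $\{U_n\}$ be a base of nonempty relatively weak$^*$ open subsets of $D$.

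For every $n$ and every finite-dimensional $E\subset W^*$ there are $\xi,\xi'\in U_n$ with $\operatorname{dist}(\xi-\xi',E)>\varepsilon/3$. Otherwise, take $\xi\in U_n$, a sequence $\xi_j\in U_n\setminus\{\xi\}$ converging weak$^*$ to $\xi$, and $\zeta_j\in E$ with $\|\xi_j-\xi-\zeta_j\|\le\varepsilon/3$. Along a subsequence $\zeta_j\to\zeta$, and $\|\zeta\|\le\varepsilon/3$ by weak$^*$ lower semicontinuity. Along this subsequence $\limsup\|\xi_j-\xi\|\le2\varepsilon/3$, a contradiction.

Choose inductively $\ell_n\in W^*$, independent of $\ell_1,\dots,\ell_{n-1}$ and vanishing at $y_1,\dots,y_{n-1}$. Then choose a unit vector $y_n\in\bigcap_{i\le n}\ker\ell_i$ and $\xi_n,\xi_n'\in U_n$ with $(\xi_n-\xi_n')(y_n)>\varepsilon/3$. All the $\ell_i$ vanish on the closed span $Y$ of the $y_n$, so $Y$ has infinite codimension.

If $Y^*$ were separable, the weak$^*$ closure of $D$ would be covered by countably many weak$^*$ closed sets of the form $\{\xi:\|\xi|_Y-y^*\|\le\varepsilon/6\}$. By Baire's theorem one of them would contain some $U_n$, contrary to the choice of $y_n$. So $Y^*$ is nonseparable, and (F1) applies. $\square$

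**Theorem 4.2** *Every non-Asplund Banach space has a dense hyperplane with property (C) for Fréchet differentiable functionals. For a separable Banach space $Z$ the following are equivalent:*

(i) *$Z^*$ is nonseparable;*

(ii) *on some dense hyperplane of $Z$, every Fréchet differentiable functional bounded below has $(E_1)$;*

(iii) *some proper dense subspace of $Z$ has property (C) for $C^1$.*

**Proof.** The first assertion and (i)$\Rightarrow$(ii) follow from Lemma 4.5 and Theorem 4.1. Proposition 3.1 gives (ii)$\Rightarrow$(iii). If $Z^*$ is separable, then by (F1) every dense subspace of $Z$ has a $C^1$-bump, and Theorem 3.1 excludes (iii). $\square$

**Corollary 4.1** *Let $Z=\ell^p$ or $L^p(0,1)$, with $1\le p<\infty$, and let $1\le k\le\infty$. Then $Z$ has a proper dense subspace with property (C) for $C^k$ if and only if $p$ is not an even integer and $k\ge p$.*

**Proof.** Since $Z$ is isomorphic to $Z\times Z$, it satisfies (A) whenever it has no $C^k$-bump. Apply (F2) and Theorems 3.1 and 4.1. $\square$

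## 5 Borel case

A dense hyperplane is never a Borel set. We now build a Borel example by adjoining to a small subspace one Ekeland point for each possible set of data. A penalty term makes the adjoined points linearly independent.

Let $\Sigma$ be the set of nonempty finite binary words, and let $Z=\ell^1(\Sigma\times\mathbb N)$, which is isometric to $\ell^1$. Write $z_\sigma$ for the component of $z$ in $Y_\sigma=\ell^1(\{\sigma\}\times\mathbb N)$. Let $X_0$ be the algebraic sum of the spaces $Y_\sigma$; it is a dense $F_\sigma$ subspace. Let $Q\subset X_0$ be the set of finitely supported rational vectors, with a fixed enumeration. For $\alpha\in\{0,1\}^{\mathbb N}$ let $\alpha|n$ be its initial word of length $n$, and put
$$D_n(\alpha,z)=\|z_{\alpha|n}\|-\sum_{|\sigma|=n,\ \sigma\ne\alpha|n}\|z_\sigma\|.$$

**Lemma 5.1** *Let $\alpha_1,\dots,\alpha_k$ be distinct, and suppose that $D_n(\alpha_i,z^i)>0$ for each $i$ and all large $n$. Then $z^1,\dots,z^k$ are linearly independent modulo $X_0$.*

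**Proof.** Let $z=\sum c_iz^i$, with the $c_i$ not all zero. For large $n$ the words $\alpha_i|n$ are distinct, and the triangle inequality gives
$$\sum_i\|z_{\alpha_i|n}\|\ge\sum_i|c_i|\,D_n(\alpha_i,z^i)>0.$$
Hence $z\notin X_0$. $\square$

Next we run the usual proof of Ekeland's principle [8] inside $Q$. Given $h:Q\to[0,\infty)$, $q\in Q$ and $t>0$, put $v_0=q$ and
$$S_j=\{x\in Q:\ h(x)+t\|x-v_j\|\le h(v_j)\}.$$
Let $v_{j+1}$ be the first element of $S_j$ with $h(v_{j+1})<\inf_{S_j}h+2^{-j}$.

**Lemma 5.2** *The limits $v=\lim v_j\in Z$ and $c=\lim h(v_j)$ exist, and*
$$c+t\|v-q\|\le h(q),\qquad h(x)\ge c-t\|x-v\|,\quad\forall\,x\in Q. \tag{5.1}$$

**Proof.** We have $t\|v_{j+1}-v_j\|\le h(v_j)-h(v_{j+1})$. So both limits exist, and $c+t\|v-v_j\|\le h(v_j)$ for every $j$. If $h(x)+t\|x-v\|<c$, then $x$ belongs to every $S_j$. This gives $c\le h(x)+2^{-j}$ for all $j$, a contradiction. $\square$

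**Theorem 5.1** *The space $\ell^1$ has a proper dense Borel subspace $X$ on which every Fréchet differentiable functional bounded below has $(E_3)$. In particular, $X$ has property (C) for Fréchet differentiable functionals.*

**Proof.** Give $Q$ the discrete topology and consider the Polish space
$$\Omega=[0,\infty)^Q\times Q\times(0,\infty)\times\mathbb N.$$
Let $\alpha(\omega)\in\{0,1\}^{\mathbb N}$ record which members of a fixed countable base of $\Omega$ contain $\omega$. This is a Borel injection whose range omits the zero sequence. For $\omega=(\varphi,q,t,m)$ define
$$p_\omega(z)=\sum_{n\ge m}\big(2^{-n}-D_n(\alpha(\omega),z)\big)^+.$$
This function is finite and $1$-Lipschitz on $Z$. Let $v_\omega$ be the limit in Lemma 5.2 for the data $h=\varphi+2t\,p_\omega|_Q$, $q$ and $t$. Put
$$\Omega_0=\{\omega:\ p_\omega(v_\omega)=0\},\qquad X=X_0+\operatorname{span}\{v_\omega:\omega\in\Omega_0\}.$$

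*The subspace $X$ is proper and Borel.* Choose $z\in Z$ with $\|z_\sigma\|=2^{-|\sigma|}$ if $\sigma$ consists of zeros, and $z_\sigma=0$ otherwise. By Lemma 5.1, the vector $z$ and the vectors $v_\omega$, $\omega\in\Omega_0$, are linearly independent modulo $X_0$. In particular $z\notin X$.

The recursion defining $v_j$ involves only countably many comparisons and countable infima. Hence $\omega\mapsto v_\omega$ and $\Omega_0$ are Borel. Order $\Omega_0$ by the lexicographic order of the sequences $\alpha(\omega)$. For each $k$, the map
$$(x,c_1,\dots,c_k,\omega_1,\dots,\omega_k)\mapsto x+\sum_ic_iv_{\omega_i}$$
is Borel and injective on the Borel set defined by $x\in X_0$, $c_i\ne0$, $\omega_i\in\Omega_0$ and $\omega_1<\dots<\omega_k$. In Polish spaces, injective Borel images of Borel sets are Borel (the Lusin–Souslin theorem, see [9, Section 15]). Taking the union over $k\ge0$, we see that $X$ is Borel.

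*The variational principle holds on $X$.* Let $f:X\to\mathbb R$ be Fréchet differentiable and bounded below; we may assume $f\ge0$. Let $q\in Q$ and $t,\eta>0$. Choose $m$ so large that $q_\sigma=0$ for $|\sigma|\ge m$ and $2^{2-m}t<\eta$. Put $\omega=(f|_Q,q,t,m)$ and $p=p_\omega$, so that $2t\,p(q)<\eta$. Let $v_j$, $v=v_\omega$ and $c$ be as in Lemma 5.2. By (5.1) and continuity,
$$f(x)+2t\,p(x)\ge c-t\|x-v\|,\quad\forall\,x\in X. \tag{5.2}$$

We claim that $p(v)=0$. Suppose instead that the $n$-th term of $p(v)$ equals $2r>0$, and put $\sigma=\alpha(\omega)|n$. The vectors of $Y_\sigma$ which vanish on the finite support of $v_j$ form a closed subspace of finite codimension in $Y_\sigma$. Since $v_j+Y_\sigma\subset X$, fact (F1) and Lemma 4.1 give a vector $y_j$ in this subspace with
$$\|y_j\|=r,\qquad f(v_j+y_j)<f(v_j)+2^{-j}.$$
The supports are disjoint, so adding $y_j$ increases $D_n(\alpha(\omega),v_j)$ by exactly $r$ and leaves the other levels unchanged. Hence $p(v_j+y_j)=p(v_j)-r$ for large $j$. Substituting $x=v_j+y_j$ in (5.2) and letting $j\to\infty$, we get $c-2tr\ge c-tr$, which is false.

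Thus $\omega\in\Omega_0$ and $v\in X$. By continuity $f(v)=c$, and (5.1) gives
$$f(v)+t\|v-q\|\le f(q)+2t\,p(q)<f(q)+\eta.$$
Since $p(x)\le\|x-v\|$, inequality (5.2) gives $f(x)\ge f(v)-3t\|x-v\|$ for all $x\in X$. The conclusion follows from Proposition 3.1. $\square$
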